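# Identifying Causal Effects via Vanishing Interactions: A Complete Criterion at Every Positive Model with Unrestricted Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that do-calculus declares non-identifiable may still be determined by the particular distribution that was observed, for instance because of its context-specific independence (CSI) relations. We characterize when this happens. The setting is a causal DAG whose latent variables have unrestricted state spaces, with a distribution generated by conditional densities that are bounded and bounded away from zero. Observed variables may be discrete or continuous. We prove that an interventional mean is determined by the distribution if and only if finitely many explicit interaction contrasts vanish, and that a single formula then gives its value. The result also allows assumed CSIs, provided that latent variables have no parents and the contexts of each node consist of finite-valued observed variables outside its district. For these labeled graphs we obtain a complete analogue of the hedge criterion. For finite state spaces, the test takes polynomially many arithmetic operations in the size of the probability table. If in addition there are no labels, a polynomial-time graphical test tells whether an effect is identified at all, some or none of the distributions considered.

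## 1 Introduction

Whether data determine a causal effect depends on the data as well as on the graph. Suppose that an outcome $Y$ depends on two biomarkers. The effect of a treatment on each marker is identifiable, but confounding hides its effect on their joint distribution. The graph then declares the effect on $Y$ non-identifiable. If the observed risk of $Y$ is additive in the markers, however, their joint distribution is not needed. This happens, for example, when an independent genotype decides which marker matters, which is a pair of context-specific independence (CSI) relations [2].

The standard theory asks whether an effect is determined at *every* distribution that a graph allows. Do-calculus [13] and the ID algorithm answer this question completely, and failure is certified by a subgraph called a hedge [10, 16, 19]. The completeness proofs, like recent tools for proving non-identifiability [11], construct a pair of indistinguishable models. That pair need not produce the distribution the analyst has.

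Tikka, Hyttinen and Karvanen [20] showed that a few CSIs can overturn a report of non-identifiability. They gave a sound calculus for labeled DAGs (LDAGs) [14] and asked for a counterpart of the theory of hedges. Mokhtarian et al. [12] treated contexts that are observed roots, under a definition that requires a continuous identifying functional. Their criterion is stricter than identifiability in the sense of [20], as Fig. 6(a) of [20] shows. Further sound methods appear in [4, 18]. Chen and Darwiche [3] posed the problem of identification at a known distribution. They gave a sound method, an example in which observed CSIs identify an effect, and an example in which no positive distribution does. For discrete variables, sharp bounds at a known distribution can be sought by polynomial programming [5, 21], but this does not say which features of a distribution make the bounds meet.

We formulate identification at a given distribution (Sec. 3) and solve it for distributions generated by positive models with unrestricted latent variables (Sec. 4). An effect is identified exactly when certain interactions, computed from the observed distribution, vanish. The theorem therefore accounts for every testable assumption that could identify an effect in such models. It holds for all DAGs, and for LDAGs whose contexts are finite-valued observed variables outside the district of the node concerned. For that class it also gives the requested counterpart of hedges. For finite state spaces we give a decision procedure and, in the absence of labels, a graphical test of whether any distribution can help (Sec. 5). Examples are in Sec. 6 and limitations in Sec. 7.

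## 2 Preliminaries: Labeled Graphs and Their Mechanisms

Let $G$ be a DAG with a set $\mathbf W$ of $n$ observed variables. Its latent variables have no parents, which is the usual normal form for unlabeled graphs [6], and their state spaces are unrestricted. The *districts* of $G$ are the connected components of $\mathbf W$ under the relation of sharing a latent parent.

Each $V\in\mathbf W$ has a reference probability measure $\mu_V$ under which some event has probability strictly between 0 and 1. For finite-valued $V$ we take $\mu_V$ to be uniform. Integrals and norms refer to the product measure $\mu$, and functions are compared almost everywhere. In the *finite case* all observed variables are finite-valued, and $N=|val(\mathbf W)|\ge 2^n$ is the size of their probability table.

The operator $E_{\mathbf A}$ integrates out the variables $\mathbf A$. A function $g$ is *centered* in $V$ if $E_Vg=0$. We write

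$$\Pi_{\mathbf A}=\prod_{V\in\mathbf A}(I-E_V).$$

Thus $\Pi_{\mathbf A}g=0$ says that $g$ has no highest-order interaction among $\mathbf A$, at any value of its other arguments. For a single variable, it says that $g$ does not depend on that variable.

A *label* on an edge $Z\to V$ is a set of partial assignments to the other parents of $V$. It *mentions* the variables that these assignments fix. A *model* consists of independent latent variables and a bounded conditional density $p_V(v\mid pa(V))$ with respect to $\mu_V$ for each $V\in\mathbf W$. Whenever the label of $Z\to V$ is satisfied, $p_V$ must not depend on $Z$.

A model is *positive* if all $p_V$ are bounded away from zero, which corresponds to the positivity assumption of [20]. An observed distribution is *regular* if some positive model generates it.

**Standing assumption.** Labels are *external*: a label on an edge into $V$ mentions only finite-valued observed variables outside the district of $V$.

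This includes unlabeled graphs and labels whose contexts are finite-valued observed roots. In the finite case it also includes arbitrary labels at nodes without latent parents.

For a district $\mathbf D$, let $\mathbf C_{\mathbf D}$ be the set of variables mentioned by labels on edges into $\mathbf D$. The *switches* of $V\in\mathbf D$ are its parents in $\mathbf C_{\mathbf D}$. Join two assignments to the switches if they differ only in one switch $Z$ and satisfy the label of $Z\to V$. The resulting connected components are the *cells* of $V$.

A *mechanism* $m$ is a variable together with one of its cells. Its *inputs* are the non-switch parents, except those whose label is satisfied somewhere in the cell. Respecting the labels is then the same as choosing one density $p_m(v\mid\text{inputs})$ for each mechanism, with no further constraint. Without labels, mechanisms are just variables and inputs are just parents.

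For $\mathbf A\subseteq\mathbf W$, let $\mathbf A_w$ be the set of mechanisms of $\mathbf A$ whose cells agree with the assignment $w$. A set $T$ of mechanisms is *coherent* if $T\subseteq\mathbf W_w$ for some $w$. It contains at most one mechanism per variable, so we identify its members with their variables. We use the following notation for coherent $T$.

- A member is a *child* of another if the latter is one of its inputs.
- $sk(T)$ is the set of *sinks*, the members with no child in $T$.
- $fa(T)$ consists of the members and their observed inputs.
- The *components* of $T$ are its connected components under the relation of sharing a latent input.
- $Q[T]=\mathbb E\prod_{m\in T}p_m$ is the c-factor [19]. The expectation is over the latent variables, so $Q[T]$ is a function of $fa(T)$.

The observed density is $w\mapsto Q[\mathbf W_w](w)$.

## 3 Causal Effect Identification at a Given Distribution

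Fix treatments $\mathbf X\subseteq\mathbf W$ and put $\mathbf R=\mathbf W\setminus\mathbf X$. For a bounded measurable function $f$, the query is

$$\psi_f=\int f(w)\,Q[\mathbf R_w](w)\,d\mu(w).$$

For finite-valued treatments, $f=h\cdot 1[\mathbf X=\mathbf x]/\mu(\mathbf x)$ gives the mean of $h$ under $do(\mathbf x)$. Probabilities $P(\mathbf y\mid do(\mathbf x))$ and average treatment effects are thus included. Continuous treatments are averaged against a bounded weight.

We call $\psi_f$ *identified at* $P$ if it has the same value in all models with observed distribution $P$. We call it *identifiable* if it is identified at every regular $P$.

**Input:** An LDAG with external labels, a regular distribution $P(\mathbf W)$ and a query $\psi_f$.

**Task:** Return the value of $\psi_f$, or certify that it is not identified at $P$.

### 3.1 On Positivity

Our results do not hold if regularity is weakened to positivity of $P$. Take binary variables $Z\to X\to Y$ with a latent parent $U$ of $X$ and $Y$, and let $Z$ and $U$ be fair bits. Set $X=1$ when $Z=U$, and set $Y=U$ when $X=1$. Use fair coins in the remaining cases.

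Then $P$ is positive, and

$$P(X=1,Y=y\mid Z=y)=\tfrac12\qquad (y=0,1).$$

In every model these numbers are lower bounds for $P(y\mid do(X=1))$ (cf. [1]), so that effect is identified at $P$. By Theorem 5 below, it is identified at no regular distribution.

## 4 A Criterion for Determining Identification

We first introduce coordinates that separate what the data reveal from what they leave free. We then express the query in these coordinates. All proofs are in the supplementary material.

### 4.1 Reduction to Block Interactions

A *head* of a coherent set $T$ is a member with no child in its own component. The set of heads is $H(T)$. We write $T'\preceq T$ if $T'$ is obtained from $T$ by repeatedly deleting a head of the current set, possibly zero times. This is a variant of reachability in nested Markov models [15].

A *block* is a coherent set with exactly one component. A block $S$ is *visible* if $S\preceq\mathbf W_w$ for some $w$, and *hidden* otherwise. Define the *block interactions* and their products by

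$$\theta_S=\Pi_{H(S)}Q[S],\qquad \theta_T=\prod_{S\text{ component of }T}\theta_S,\qquad\theta_\emptyset=1.$$

A *test function* for $S$ is a product $\prod_{V\in fa(S)}g_V(v)$ of bounded functions in which $g_V$ is centered for each head $V$.

**Theorem 1.** *Let $G$ have external labels.*

*(a) In every model and for every coherent $T$, we have $Q[T]=\sum_{T'\preceq T}\theta_{T'}$.*

*(b) A model has the same observed distribution as a given positive model if and only if the two agree on $\theta_S$ for all visible blocks $S$.*

*(c) Let $M$ be a positive model, and choose a test function $\eta_S$, possibly zero, for each block. There is $\varepsilon>0$ such that, whenever all $|t_S|\le\varepsilon$, some positive model $M_t$ satisfies*

$$\theta_S(M_t)=\theta_S(M)+t_S\eta_S\quad\text{for all blocks }S.$$

Parts (a) and (b) adapt the parametrization of discrete nested Markov models [8, 17] to labels and general state spaces. Part (c) extends the idea behind Evans's dimension theorem [7], which perturbs the uniform distribution. Here we need exact control of all coordinates, including the hidden ones, at an arbitrary positive model. The construction uses parities on a spanning tree, as in [16].

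### 4.2 Hedge Contrasts

Let $hid(T)$ be the union of the hidden components of $T$. A *hidden set* is a nonempty coherent set $F$ of mechanisms of $\mathbf R$ with $hid(F)=F$. For $F$ hidden or empty, put

$$\Lambda_F(w)=\sum_{T\preceq\mathbf R_w,\ hid(T)=F}\theta_{T\setminus F}(w).$$

Only visible blocks occur in this sum, so $\Lambda_F$ is determined by $P$. For coherent $T$, let

$$J_T=\Pi_{sk(T)}E_{\mathbf W\setminus fa(T)}.$$

This is the orthogonal projection onto the functions of $fa(T)$ that are centered in each sink. Define the *candidate formula* $\Phi$ and the *hedge contrasts* $\Delta_F$ by

$$\Phi=\int f\Lambda_\emptyset,\qquad \Delta_F=J_F(f\Lambda_F).$$

**Theorem 2 (Soundness and completeness).** *Let $G$ have external labels and let $P$ be regular. Every model with observed distribution $P$ satisfies*

$$\psi_f=\Phi+\sum_{F\text{ hidden}}\int\Delta_F\,\theta_F.\tag{1}$$

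*The query is identified at $P$ if and only if $\Delta_F=0$ for every hidden set $F$, and then $\psi_f=\Phi$. Otherwise, its values over the positive models that generate $P$ contain an interval of positive length.*

If $F$ has one sink, the condition $\Delta_F=0$ says that a function computed from $P$ does not depend on that sink in any context. With several sinks, only their highest-order interaction has to vanish.

Now consider any assumption that concerns only the observed distribution, such as a list of observed CSIs or an additive regression model. By Theorem 2, it identifies $\psi_f$ among positive models exactly when it forces the hedge contrasts to vanish. The same formula $\Phi$ serves for all such assumptions.

Conditional effects in the finite case are also covered. Write $P(\mathbf y\mid do(\mathbf x),\mathbf z)=\psi_{f_1}/\psi_{f_2}$, where $\psi_{f_2}\ge P(\mathbf x,\mathbf z)>0$. The ratio is identified with value $r$ exactly when the candidate formula and all contrasts of $f_1-rf_2$ vanish. These conditions are linear in $r$.

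The contrasts also measure how far an effect is from being identified.

**Theorem 3.** *In the finite case of Theorem 2, let $d(P)=\sum_F\|\Delta_F\|_1$. Every model that generates $P$ satisfies $|\psi_f-\Phi|\le N^2d(P)$. If some such model has all densities at least $\delta>0$, then the set of compatible values of $\psi_f$ has diameter at least $\kappa\,d(P)$. The constant $\kappa>0$ depends only on $G$, the observed state spaces and $\delta$.*

### 4.3 Context-specific Hedges

Identifiability from the LDAG alone has a criterion that does not involve $P$. For a coherent set $T$ of mechanisms of $\mathbf R$, put

$$\Gamma_T=J_T\big(f\cdot 1[T\preceq\mathbf R_w]\big).$$

We call $T$ a *context-specific hedge* if it has a hidden component and $\Gamma_T\neq0$.

**Theorem 4.** *Let $G$ have external labels. Then $\psi_f$ is identifiable if and only if there is no context-specific hedge. In the finite case, if there is one, identification fails on a relatively open and dense subset of the regular distributions.*

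For binary variables and the query $P(\mathbf y\mid do(\mathbf x))$, the condition is a signed count. We have $\Gamma_T\ne0$ exactly when, for some assignment $\mathbf b$ to $fa(T)\setminus sk(T)$,

$$\sum_w(-1)^{\sum_{V\in sk(T)}w_V}\neq0.$$

The sum runs over all $w$ that agree with $\mathbf x,\mathbf y,\mathbf b$ and satisfy $T\preceq\mathbf R_w$. Contributions from different contexts can cancel, as Sec. 6 illustrates.

## 5 Algorithms for Causal Effect Identification

Throughout this section we are in the finite case.

### 5.1 Deciding Identification at a Distribution

**Algorithm 1.** *Input:* an LDAG with external labels, a regular $P$ and a query $\psi_f$.

1. Compute $\theta_S$ for all visible blocks, as in the proof of Theorem 1(b).
2. Starting from zero tables, add $\theta_{T\setminus hid(T)}(w)$ to $\Lambda_{hid(T)}(w)$ for every $w$ and every $T\preceq\mathbf R_w$.
3. Compute the contrasts. If all vanish, return $\Phi$. Otherwise, return a nonzero contrast and the bounds $\Phi\pm N^2d(P)$.

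The algorithm is sound and complete by Theorem 2. The relation $T'\preceq T$ is tested greedily, by deleting heads outside $T'$ for as long as possible. There are at most $N2^n\le N^2$ pairs $(w,T)$, and every table has at most $N$ entries. Hence the number of arithmetic operations and comparisons is polynomial in $N$. Computing the tables $\Gamma_T$ decides identifiability within the same kind of bound.

### 5.2 Deciding Whether the Data Can Help

Suppose now that there are no labels, and consider the distribution $P(\mathbf Y\mid do(\mathbf x))$ for $\mathbf Y\subseteq\mathbf R$. Let $T_0$ be the set of ancestors of $\mathbf Y$, including $\mathbf Y$, in the subgraph induced by $\mathbf R$.

**Algorithm 2.** Start from $T=T_0$ and repeat the following steps until $T$ no longer changes.

1. Delete all visible components of $T$.
2. Keep only the ancestors of $\mathbf Y\cap T$ in the subgraph induced by $T$.

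We call the final set the *core*. It is computed in time polynomial in the size of the graph.

**Theorem 5.** *For an unlabeled graph in the finite case, exactly one of the following holds for $P(\mathbf Y\mid do(\mathbf x))$.*

*(i) All components of $T_0$ are visible, and the effect is identified at every regular distribution.*

*(ii) Some component of $T_0$ is hidden and the core is empty. The effect is identified at some regular distributions, and these form a relatively closed, nowhere dense set.*

*(iii) The core is nonempty, and the effect is identified at no regular distribution.*

Case (i) is the known ID criterion [10, 16]. The new information is the division of its failures into (ii) and (iii). In case (iii), no test on a regular distribution can establish identification.

## 6 Examples

A bidirected edge below stands for a latent parent of its two endpoints only. The query is $P(y\mid do(x))$.

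**The biomarker graph.** Let $G_k$ have the edges

$$X\leftrightarrow M_1\leftrightarrow\dots\leftrightarrow M_k,\qquad X\to M_k,\qquad M_i\to Y\quad(1\le i\le k).$$

Deleting any marker makes $X$ a head, so the effect on every proper subset of the markers is identifiable. The only hidden set is $F=\{M_1,\dots,M_k\}$, and $\Lambda_F$ is the conditional density of $Y$. Hence the effect on $Y$ is identified at a regular $P$ exactly when

$$\Pi_F\,P(y\mid m_1,\dots,m_k)=0.\tag{2}$$

For $k=2$ this is additivity, and the effect then equals

$$\sum_{m_1,m_2}P(y\mid m_1,m_2)P(m_1)P(m_2\mid x).$$

The risks $0.2,0.3,0.4,0.5$ at $00,01,10,11$ satisfy (2), although this table has no CSI.

**An independence that does not help.** Take $X\to A\to B\to Y$ with $X\leftrightarrow A\leftrightarrow Y$. The hidden sets are $\{A\}$ and $\{A,Y\}$. The first contrast is zero, and the second is $(\Pi_Yf)\,\Pi_A\,p_B(b\mid a)$. So the effect is identified at a regular $P$ exactly when $A$ and $B$ are independent. Observing that $Y$ is independent of $B$ given $X,A$ is not enough, although removing the edge $B\to Y$ would be. Observed independences therefore cannot in general be treated as labels.

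**Cancellation between contexts.** Add an observed root $A\to Y$ to $G_3$, with all variables binary. Let $g=1$ if $A=0$ and the markers are not all equal, and let $g=0$ otherwise. Label each edge into $Y$ with the assignments under which it does not affect $g$. There are two cells, so $P(y\mid a,\mathbf m)=\alpha+\beta g$.

In the context $A=0$, $\mathbf m=000$, all three marker edges are present and the context-specific DAG has a hedge. Nevertheless the effect is identifiable. Three bits that are not all equal contain exactly two unequal pairs, so

$$P(y\mid do(x))=\alpha+\frac{\beta}{2}P(A=0)\sum_{i<j}P(M_i\ne M_j\mid do(x)).$$

Conversely, a hedge may be invisible in every single context (cf. Theorem 6 of [20]). Labels record how many parents are relevant at each assignment, whereas (2) concerns polynomial degree. Huang's sensitivity theorem [9] gives the exact worst-case relation between the two.

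**Theorem 6.** *Let $Y\notin\mathbf X$ be finite-valued and have only observed binary parents. Suppose that at each assignment to these parents, all but at most $s$ of the edges into $Y$ have satisfied labels. If the distribution under $do(\mathbf x)$ of every set of at most $s^2$ parents is identifiable, then so is $P(Y\mid do(\mathbf x))$. For every $s\ge1$, the statement is false with $s^2-1$ in place of $s^2$.*

**The examples of [20].** Figs. 1, 6(a), 6(d) and 6(e) of [20] have external labels. With the labels erased, all six example graphs of that paper have a nonempty core. The core contains $\{Y\}$ in these four graphs and $\{Z,Y\}$ in Figs. 6(b) and 6(c). Thus no property of a regular observed distribution could replace the assumed CSIs in those examples.

## 7 Discussion and Conclusion

We have characterized the regular distributions at which a causal effect is identified, for DAGs and for LDAGs with external labels. The criterion is the vanishing of the hedge contrasts, and observed CSIs identify an effect exactly when they force it. The same coordinates give a complete hedge criterion for these LDAGs. For finite unlabeled graphs, they also give a graphical test of whether the data can help at all.

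We have not settled identifiability for all LDAGs. Latent contexts and contexts inside the same district, as in Figs. 6(b) and 6(c) of [20], are outside our class. Our necessity proofs enlarge the latent state spaces. If latent variables are known to be binary, as assumed in [20], our conditions remain sufficient but may not be necessary. Finally, regularity is assumed rather than tested, and we work with exact distributions. Theorem 3 suggests estimating the contrasts and reporting an interval, and we leave the statistical theory of that procedure open.

# Supplementary Material

For each $V\in\mathbf W$, fix a centered function $\varphi_V$ that takes exactly two values, both nonzero. We use two properties of the transitive relation $\preceq$.

**(R1)** If $T\preceq T''$ and $T\subseteq T'\subseteq T''$, then $T\preceq T'$. Indeed, a head of a set is a head of every subset containing it, so the same deletions can be made, skipping absent members. This also justifies the greedy test in Sec. 5.

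**(R2)** If $T'$ is obtained from $T$ by removing a set of heads or a union of components, then $T'\preceq T$. Heads can be deleted in any order, and a component can be deleted in reverse topological order.

## A Proof of Theorem 1

**Part (a).** Let $S$ be a block and $B\subseteq H(S)$. No member of $B$ is an input in $S$, so $E_BQ[S]=Q[S\setminus B]$. Different components of $T$ use disjoint latent variables, so c-factors multiply across them. Expanding the operators $\Pi$ therefore gives

$$\theta_T=\sum_{B\subseteq H(T)}(-1)^{|B|}Q[T\setminus B].$$

We argue by induction on $|T|$, the empty set being trivial. By (R1) and (R2), $T'\preceq T\setminus B$ holds exactly when $T'\preceq T$ and $T'\cap B=\emptyset$. Hence

$$Q[T]=\theta_T-\sum_{T'\preceq T}\theta_{T'}\sum_{\emptyset\ne B\subseteq H(T)\setminus T'}(-1)^{|B|}.$$

The inner sum is empty for $T'=T$. For any other $T'$, the set $H(T)\setminus T'$ contains the first deleted member, so the inner sum is $-1$. This proves (a).

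**Part (b).** By (a), the observed density is $\sum_{T\preceq\mathbf W_w}\theta_T(w)$. By (R2), every component occurring here is visible. So the visible interactions determine $P$.

For the converse we use the factorization of Tian and Pearl [19]. Order a coherent set $T$ topologically as $m_1,m_2,\dots$ and put $T_i=\{m_1,\dots,m_i\}$, with the c-factor of the empty set equal to 1. Each $Q[T_i]$ is obtained from $Q[T]$ by integrating out the later variables. If $Q[T]>0$, then for each component $S$,

$$Q[S]=\prod_{i:\,m_i\in S}\frac{Q[T_i]}{Q[T_{i-1}]},\tag{3}$$

because the factors from other components cancel in each ratio and the rest telescopes.

The same formula in the underlying DAG recovers from $P$ the function $w\mapsto Q[\mathbf D_w](w)$ for each district $\mathbf D$. The set $\mathbf D_w$ depends only on the values of $\mathbf C_{\mathbf D}$, each of which has positive measure. Since labels are external and switches are not inputs, $Q[\mathbf D_w]$ has no argument in $\mathbf C_{\mathbf D}$. Thus $P$ determines the entire function $Q[\mathbf D_w]$ for every $w$.

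By (R1), a visible block $S$ satisfies $S\preceq\mathbf D_w$ for some $\mathbf D$ and $w$. To delete a head, split the current c-factor by (3) and integrate the head out of its own component. All quantities obtained agree with those of the given positive model, so all divisions are valid. This determines $Q[S]$, and hence $\theta_S$.

**Part (c).** Attach an auxiliary random element to each latent node, independently across nodes. An *expression* on a coherent set $T$ is a function $\mathbb E\prod_{m\in T}a_m$. Here $a_m$ is a bounded measurable function of the variable of $m$, its observed inputs, and the auxiliary elements at its latent inputs. The expression is *centered* if every $a_m$ is centered in its own variable.

C-factors and test functions are expressions. The product of expressions on disjoint subsets of a coherent set is an expression on their union, since we may take their auxiliary families to be independent.

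*Step 1. If $\eta$ is an expression on a block $S$, then $\Pi_{H(S)}\eta$ is a finite sum of centered expressions.*

For a head $V$, the operator $I-E_V$ acts only on the factor $a_V$ and centers it. Any other member $V$ has a child in $S$. Split its factor as

$$a_V=(a_V-E_Va_V)+E_Va_V.$$

The first term is centered. In the second, multiply $E_Va_V$ by $\varphi_V(v)$ and divide the child's factor by $\varphi_V(v)$. This preserves the product and centers the factor of $V$. It also preserves any centering of the child's factor in the child's own variable. Treating all non-heads in turn proves the claim.

*Step 2. Given a centered expression $\eta$ on a block $S$ and a real number $r$, the mechanisms can be changed so that, for every coherent $T$,*

$$Q'[T]=\begin{cases}Q[T]+r\,\eta\,Q[T\setminus S]&\text{if }S\subseteq T,\\ Q[T]&\text{otherwise.}\end{cases}\tag{4}$$

For now we allow densities to take negative values. Append fresh copies of the auxiliary elements of $\eta$ to the latent variables. Choose a spanning tree of $S$ whose edges join mechanisms sharing a latent input. For each tree edge, append a fresh uniform sign to such a shared input. Let $\xi_m$ be the product of the signs on the tree edges at $m$, and put

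$$p'_m=p_m+r_m\xi_ma_m\qquad(m\in S),$$

where $|r_m|=|r|^{1/|S|}$ and $\prod_m r_m=r$. All other mechanisms are unchanged.

Each $p'_m$ integrates to one and reads only the inputs of $m$, so the labels are respected. For $B\subseteq S$, the mean of $\prod_{m\in B}\xi_m$ is 1 if $B$ is empty or equal to $S$. Otherwise some tree edge has exactly one end in $B$, and the mean is 0. Expanding $\prod_{m\in T}p'_m$ and using the independence of the fresh variables gives (4).

In particular, $\theta_S$ increases by $r\eta$, and $\theta_{S'}$ is unchanged unless $S\subseteq S'$.

*Step 3. Correcting all blocks.*

Start from $M$ and process the blocks in order of nondecreasing size. We maintain the following invariant. For every coherent $T$, the current $Q[T]$ differs from its value in $M$ by a finite sum of terms. Each term is a nonconstant monomial in $t$ times an expression on $T$ that does not depend on $t$.

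At block $S$, the required correction is

$$\theta_S(M)+t_S\eta_S-\theta_S(\text{current}).$$

By the invariant and Step 1, it is a finite sum of nonconstant monomials times centered expressions. Apply Step 2 to each term. This gives $\theta_S$ its required value and leaves earlier blocks unchanged. By (4), it preserves the invariant.

If $\max_S|t_S|\le1$, the final densities differ from those of $M$ by at most $K\max_S|t_S|^{1/n}$ for a constant $K$. They therefore define a positive model for small $t$. ∎

The operations in this construction are determined by $G$. Hence $K$ depends only on $G$, the functions $\varphi_V$, and upper bounds on the densities of $M$ and on the factors of the test functions. We use this uniformity in Section C. Note also that finite latent state spaces remain finite.

## B Proof of Theorem 2

**Lemma.** *Let $T$ be nonempty and coherent, and let $\Gamma=J_Tg\neq0$ for a bounded $g$. There are test functions $\eta_S$ for the components of $T$ with $\int\Gamma\prod_S\eta_S\ne0$. In the finite case, they can be chosen from a finite list independent of $g$ so that the integral has absolute value at least $\|\Gamma\|_1/N$.*

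*Proof.* Since $\Gamma\ne0$, its integral over some measurable rectangle is nonzero. In the finite case, take a single point of $val(fa(T))$ at which $|\Gamma|$ is largest. Write the indicator of the rectangle as $\prod_{V\in fa(T)}g_V$. Centering $g_V$ for each sink leaves the integral unchanged, because $\Gamma$ is centered in the sinks. Distribute the factors as follows.

- If $V$ is a sink, give $g_V$ to its own component.
- If $V$ is a head but not a sink, it is an input of another component. Give $g_V/\varphi_V$ to that component and $\varphi_V$ to the component of $V$.
- Otherwise, give $g_V$ to any component $S$ with $V\in fa(S)$.

Each component receives a test function, and their product is $\prod_Vg_V$. ∎

By Theorem 1(a), grouping the sets $T\preceq\mathbf R_w$ by $hid(T)$ gives

$$\psi_f=\Phi+\sum_F\int f\Lambda_F\theta_F.$$

The function $\theta_F$ depends only on $fa(F)$. It is centered in each sink, since a sink is a head of its own component and is not an argument of any other. So $J_F\theta_F=\theta_F$, and self-adjointness of $J_F$ gives (1). By Theorem 1(b), $\Phi$ and the contrasts are the same in all models that generate $P$. This proves sufficiency.

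For necessity, let $M$ be a positive model that generates $P$, and suppose $\Delta_F\neq0$. Choose test functions for the components of $F$ by the Lemma, and let $\eta$ be their product. Apply Theorem 1(c), with zero test functions for all other blocks. Only hidden interactions change, so every $M_t$ generates $P$.

By (1), $\psi_f(M_t)$ is a polynomial of degree at most one in each $t_S$. The coefficient of the product of the $t_S$ over all components of $F$ is

$$c_F=\int\Delta_F\,\eta+\sum_{F'}\int\Delta_{F'}\,\eta\,\theta_{F'\setminus F}(M).\tag{5}$$

Here $F'$ ranges over the hidden sets other than $F$ whose components include all components of $F$.

Choose $F$ maximal under inclusion among the sets with nonzero contrast. Then the sum in (5) vanishes and $c_F\neq0$. The polynomial is therefore nonconstant on a cube around zero, and its image there is an interval of positive length. ∎

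## C Proof of Theorem 3

A density of $V$ with respect to the uniform measure is at most $|val(V)|$. Hence $|\theta_F|\le2^nN\le N^2$, and (1) gives the upper bound.

Let $\omega$ be the diameter of the set of compatible values. For each $F$ with $\Delta_F\neq 0$, make the construction of Section B with test functions from the finite list in the Lemma. By the uniformity noted in Section A, one $\varepsilon\in(0,1]$ works for all $F$. It depends only on $G$, the observed state spaces and $\delta$.

Suppose $F$ has $k$ components. The alternating sum of $\psi_f(M_t)$ over $t\in\{0,\varepsilon\}^k$ has absolute value $\varepsilon^k|c_F|$, and this is at most $2^k\omega$. By (5),

$$\frac{\|\Delta_F\|_1}{N}\le\Big(\frac2\varepsilon\Big)^n\omega+K'\sum_{F'\supsetneq F}\|\Delta_{F'}\|_1,$$

where $K'$ depends only on $G$ and the observed state spaces. Downward induction on $|F|$ bounds each $\|\Delta_F\|_1$ by a constant multiple of $\omega$. Summing over $F$ completes the proof. ∎

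## D Proof of Theorem 4

As in Section B, Theorem 1(a) and $J_T\theta_T=\theta_T$ give

$$\psi_f=\sum_T\int\Gamma_T\,\theta_T.$$

If there is no context-specific hedge, only visible interactions occur, and the query is identifiable.

Otherwise, choose a context-specific hedge $T$ that is maximal under inclusion, and any positive model $M$. Apply the Lemma to $\Gamma_T$, and use Theorem 1(c) to perturb all components of $T$. A larger set whose components include those of $T$ has a hidden component, so its $\Gamma$ is zero by maximality. The coefficient of $\prod_St_S$ in $\psi_f(M_t)$ is therefore $\int\Gamma_T\prod_S\eta_S\neq0$.

Regard $\psi_f(M_t)$ as a polynomial in the parameters of the hidden components. The coefficient of their product is a nonzero polynomial in the parameters of the visible components, or a nonzero constant if there are none. Fix the visible parameters at arbitrarily small values where this coefficient is nonzero. Varying the hidden parameters then changes $\psi_f$ and preserves the observed distribution. So the query is not identifiable.

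Since $M$ was arbitrary, in the finite case the distributions where identification fails are dense among the regular ones. They form a relatively open set by Theorem 2, because (3) makes the contrasts continuous in $P$. ∎

## E Proof of Theorem 5

Without labels, $\mathbf R_w=\mathbf R$. For the query $P(\mathbf y\mid do(\mathbf x))$, the function $f$ is a positive multiple of a product of indicators. Consequently,

$$\Gamma_T\ne0\iff T\preceq\mathbf R\ \text{ and }\ sk(T)\subseteq\mathbf Y.\tag{6}$$

The set $T_0$ satisfies (6), since non-ancestors can be deleted in reverse topological order. Every set satisfying (6) lies in $T_0$, because each of its members has a directed path within the set to a sink.

We also use the following consequence of (R1) and (R2).

**(R3)** If $T\preceq\mathbf R$, no hidden component $S$ of $T$ lies in a visible block $S'\subseteq\mathbf R$. Otherwise $S\preceq\mathbf R$ would give $S\preceq S'\preceq\mathbf W$.

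By (6), (R3) and Theorem 4, the effect is identifiable exactly when all components of $T_0$ are visible. In that case the core is empty. In every other case, identification fails on a relatively open and dense set.

Call a hidden set satisfying (6) a *witness*. Algorithm 2 keeps every witness inside its current set. Step 1 does so by (R3), and step 2 does so because each member of a witness has a directed path to $\mathbf Y$ within the witness. Both steps also preserve $T\preceq\mathbf R$. At termination, all components are hidden and all sinks lie in $\mathbf Y$. Hence the core is nonempty exactly when a witness exists, and then the core is itself a witness.

Suppose the core is empty. The model with all densities equal to 1 is positive, and all its block interactions are zero. At its observed distribution, $\Lambda_F=1[F\preceq\mathbf R]$. So $\Delta_F=\Gamma_F=0$ for every hidden $F$ and every $\mathbf y$, and Theorem 2 gives identification there. This proves (ii).

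Suppose the core $F$ is nonempty, and let $P$ be any regular distribution. Put

$$h=\prod_{V\in sk(F)}\varphi_V,\qquad f=h\cdot1[\mathbf X=\mathbf x]/\mu(\mathbf x).$$

Then $\psi_f$ is the mean of a function of $\mathbf Y$ under $do(\mathbf x)$.

Since $F\preceq\mathbf R$, the function $\Lambda_F$ equals 1 plus terms $\theta_{T\setminus F}$ with $T\setminus F\neq\emptyset$. Each such term is centered in a sink of $T\setminus F$. That sink lies outside $F\cup\mathbf X$, so $fh$ does not depend on it, and the term integrates to zero against $fh$. Using $J_Fh=h$, we obtain

$$\int\Delta_F\,h=\int fh\,\Lambda_F=\int h^2>0.$$

By Theorem 2, this mean is not identified at $P$, and so neither is $P(\mathbf Y\mid do(\mathbf x))$. This proves (iii). ∎

## F Proof of Theorem 6

The sensitivity of a Boolean function is the maximum, over inputs, of the number of single-bit flips that change its value. Huang [9] proved that a Boolean function of sensitivity at most $s$ has degree at most $s^2$ as a real multilinear polynomial.

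Join two assignments to the parents of $Y$ if they differ in one parent whose label they satisfy. Every assignment is joined to all but at most $s$ of its neighbors in the cube. The indicator of each connected component thus has sensitivity at most $s$, and hence degree at most $s^2$.

The table $P(y\mid pa(Y))$ is a linear combination of these indicators. It is observed, and it equals the mechanism of $Y$ because $Y$ has no latent parent. Its mean under $do(\mathbf x)$ is therefore a known linear combination of moments of at most $s^2$ parents. This proves the first claim.

For sharpness, take $G_k$ with $k=s^2$ and binary variables. Let $g$ be the AND of $s$ ORs over disjoint groups of $s$ markers, which is the standard extremal example for Huang's bound. It has sensitivity $s$, and its coefficient of $m_1\cdots m_k$ is $\pm1$. Label each edge into $Y$ with the assignments under which it does not affect $g$. These labels are external.

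As shown in Sec. 6, the effect on every set of at most $k-1$ markers is identifiable. Any positive model with $P(Y=1\mid\mathbf m)=1/4+g(\mathbf m)/2$ respects the labels and violates (2). By Theorem 2, the effect on $Y$ is not identified at its observed distribution. ∎
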